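# Pure adaptive search with arbitrary neighborhoods for finite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zabinsky, Wood, Steel and Baritompa found the expected number of iterations of strong and weak Pure Adaptive Search (PAS) on a finite domain. Their theorem requires each iterate to be drawn from the entire improving region. We extend it to searches that draw only from the neighbors of the current point, in an arbitrary undirected graph, and stop at a local optimum. Their two formulas, evaluated at local hazard rates, remain upper bounds up to an explicit error term that vanishes in the original setting. For strong PAS the estimate is two-sided. Two consequences are of the best possible order. With uniform sampling and a uniform start on a domain $S$ whose graph has independence number $\alpha$, strong PAS takes $O(\alpha(1+\log(|S|/\alpha)))$ expected iterations. On a simple $d$-polytope with $n$ vertices and a generic linear objective, the Random-Edge simplex rule takes at most $en\log d/(d-1)$ expected pivots, which improves the bound $13n/\sqrt d$ of Gärtner and Kaibel.

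*Keywords:* Discrete optimization; Local search; Algorithm complexity; Random search; Markov chains

## 1. Introduction

Pure adaptive search (PAS) draws each new point from a fixed distribution, conditioned on improving the objective function. For Lipschitz functions its expected number of iterations is linear in the dimension [10]. Zabinsky, Wood, Steel and Baritompa [11] treated finite domains. Suppose that the objective values, in increasing order, have sampling probabilities $\pi_1,\dots,\pi_K$, and let $p_j=\pi_1+\dots+\pi_j$. Their main theorem gives the expected number of iterations as

$$
1+\sum_{j=2}^K\frac{\pi_j}{p_j}\quad\text{for strong PAS},\qquad 1+\sum_{j=2}^K\frac{\pi_j}{p_{j-1}}\quad\text{for weak PAS}. \tag{1}
$$

The strong version insists on strict improvement, and the weak version accepts ties.

Later work allowed the search to pause [2,9] or to move to worse points [8], and determined the distribution of the number of iterations [8,9]. In these models an improving step is still drawn from the whole improving region. Consequently the objective values form a Markov chain, on which the analysis rests. A local search can reach only part of that region, the part depends on the current point, and the Markov property of the values is lost.

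In this paper we extend (1) to every symmetric neighborhood structure, with no assumption on the objective function or on the sampling distribution. The search stops at a local optimum, which is global in the setting of [11]. We obtain both formulas with an error term, and the error is zero in that setting. We then bound the number of iterations in terms of the independence number of the neighborhood graph.

Strong PAS on the graph of a polytope is the Random-Edge simplex rule. The best bound known to us in terms of the dimension $d$ and the number $n$ of vertices of a simple polytope is $13n/\sqrt d$, due to Gärtner and Kaibel [3]. Our theorem lowers this to $O(n\log d/d)$, and we show that this order is attained.

## 2. Analysis of neighborhood PAS

### 2.1. Terminology

Let $f$ be a real function to be minimized on a finite set $S$, and let $\mu$ be a probability measure that is positive at every point of $S$. Let $G$ be an undirected graph on $S$. The *neighborhood* $\Gamma(x)$ consists of $x$ and the points adjacent to it. Put

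$$
v(x)=\mu\{y\in\Gamma(x): f(y)<f(x)\}.
$$

A point with $v(x)=0$ is a *local optimum*. Let $T$ be the set of local optima, and let $\pi_*=\mu(T)$.

The first iterate has an arbitrary distribution $\nu$. From $x\notin T$, *strong PAS* draws the next iterate from $\mu$ conditioned on $\{y\in\Gamma(x):f(y)<f(x)\}$. *Weak PAS* conditions on $\{y\in\Gamma(x):f(y)\le f(x)\}$ instead. Both stop on reaching $T$. Let $X$ be the number of iterations, counting the first point as in [11]. Thus $X-1$ is the number of iterates outside $T$. Its mean is finite, because a strict improvement has positive probability at every point outside $T$.

Let $y_1<\dots<y_K$ be the values of $f$. For $j=2,\dots,K$, define

$$
S_j=\{x\notin T:f(x)=y_j\},\qquad h_j=\sum_{x\in S_j}\frac{\mu(x)}{v(x)}.
$$

We call $h_j$ the *local hazard rate*. The results involve the sums

$$
M_s=\sum_{j=2}^K\frac{h_j}{1+h_j},\qquad \Lambda=\sum_{j=2}^K\log(1+h_j),\qquad M_w=\sum_{j=2}^K h_j,
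$$

which satisfy $M_s\le\Lambda\le M_w$, and the *defect*

$$
\Delta=\Lambda-\log\frac1{\pi_*}+D,\qquad\text{where } D=\sum_{x}\nu(x)\log\frac{\nu(x)}{\mu(x)}.
$$

Logarithms are natural, and $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$.

The setting of [11] is the case where $G$ is complete and $\nu=\mu$. There $T$ is the set of global optima, $\pi_*=\pi_1$ and $h_j=\pi_j/p_{j-1}$. Hence $1+M_s$ and $1+M_w$ are the two expressions in (1). Moreover $\Lambda=\sum_j\log(p_j/p_{j-1})=\log(1/\pi_1)$, so that $\Delta=0$.

### 2.2. General analysis

**Theorem 1.** *For every $f$, $\mu$, $G$ and $\nu$ we have $\Delta\ge0$, and the expected number of iterations to reach a local optimum satisfies*

(i) $1+M_s-\sqrt{2M_s\Delta}\ \le\ E(X)\ \le\ 1+M_s+\sqrt{2M_s\Delta}+\Delta/2$ *for strong PAS, and*

(ii) $E(X)\ \le\ 1+M_w+\sqrt{2M_w\Delta}+\Delta/2$ *for weak PAS.*

*If $G$ is complete and $\nu=\mu$, then $\Delta=0$ and the bounds are the exact values* (1).

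**Proof.** Write $M$ for $M_s$ or $M_w$, according to the version. We shall prove that

$$
u\,E(X-1)\le\Delta+(e^u-1)M, \tag{2}
$$

for every real $u$ in the strong case and for $0<u\le2$ in the weak case.

Let $\psi(x)$ be $u$ times the expected value of $X-1$ for a search started at $x$. Thus $\psi=0$ on $T$. Define

$$
L_1=T,\qquad L_j=L_{j-1}\cup S_j,\qquad B_j=\sum_{x\in L_j}\mu(x)e^{\psi(x)}.
$$

Then $B_1=\pi_*$ and $L_K=S$. Jensen's inequality gives

$$
u\,E(X-1)-D=\sum_{x:\,\nu(x)>0}\nu(x)\log\frac{\mu(x)e^{\psi(x)}}{\nu(x)}\le\log B_K .
$$

So (2) follows if we show, for each $j\ge2$, that

$$
\log\frac{B_j}{B_{j-1}}\le\log(1+h_j)+(e^u-1)m_j, \tag{3}
$$

where $m_j=h_j/(1+h_j)$ in the strong case and $m_j=h_j$ in the weak case. We may assume that $S_j$ is nonempty. A second application of Jensen's inequality shows that every nonempty $A\subseteq L_{j-1}$ satisfies

$$
\frac1{\mu(A)}\sum_{y\in A}\mu(y)\psi(y)\le\log\frac{B_{j-1}}{\mu(A)}. \tag{4}
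$$

*Strong PAS.* For $x\in S_j$, the number $\psi(x)-u$ is the $\mu$-average of $\psi$ over the improving neighbors of $x$. These lie in $L_{j-1}$, so (4) gives $e^{\psi(x)}\le e^uB_{j-1}/v(x)$. Multiplying by $\mu(x)$ and summing over $S_j$, we obtain

$$
\frac{B_j}{B_{j-1}}\le1+e^uh_j=(1+h_j)\bigl(1+(e^u-1)m_j\bigr).
$$

This implies (3).

*Weak PAS.* Here the search may move within $S_j$, and we use the symmetry of $G$. For $x\in S_j$, split the possible next iterates into

$$
U(x)=\Gamma(x)\cap S_j\quad\text{and}\quad A(x)=\{y\in\Gamma(x)\setminus S_j:f(y)\le f(x)\}.
$$

Then $A(x)\subseteq L_{j-1}$, and $b(x)=\mu(A(x))$ is at least $v(x)$. Conditioning on the first step gives

$$
\sum_{y\in A(x)\cup U(x)}\mu(y)\bigl(\psi(x)-\psi(y)-u\bigr)=0 .
$$

Put $\varphi=e^\psi/B_{j-1}$ and $s=\sum_{x\in S_j}\mu(x)\varphi(x)$, so that $B_j/B_{j-1}=1+s$. By (4),

$$
b(x)\bigl(\log(b(x)\varphi(x))-u\bigr)+\sum_{y\in U(x)}\mu(y)\Bigl(\log\frac{\varphi(x)}{\varphi(y)}-u\Bigr)\le0. \tag{5}
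$$

Multiply (5) by $\mu(x)\varphi(x)^2$ and sum over $x\in S_j$. Since $y\in U(x)$ exactly when $x\in U(y)$, we may symmetrize the resulting double sum.

For positive $a$ and $c$, the logarithmic mean is at most the arithmetic mean, which gives $(a^2-c^2)\log(a/c)\ge2(a-c)^2$. As $u\le2$, it follows that

$$
\tfrac12\Bigl[(a^2-c^2)\log\frac ac-u(a^2+c^2)\Bigr]\ge\Bigl(1-\frac u2\Bigr)(a-c)^2-uac\ge-uac .
$$

Taking $a=\varphi(x)$ and $c=\varphi(y)$, we see that the double sum is at least $-us^2$. Therefore

$$
\sum_{x\in S_j}\mu(x)b(x)\varphi(x)^2\bigl(\log(b(x)\varphi(x))-u\bigr)\le us^2. \tag{6}
$$

On $S_j$, let $w=\mu/b$ and $\xi=e^{-u}b\varphi$. Let $h=\sum w$, which is at most $h_j$, and let

$$
\bar\xi=\frac1h\sum w\xi=\frac{e^{-u}s}{h}.
$$

In this notation (6) reads

$$
\sum w\,\xi^2\log\xi\le uh^2\bar\xi^{\,2}. \tag{7}
$$

We claim that $\bar\xi\le e^{uh}$. This is clear if $\bar\xi\le1$, so suppose that $\bar\xi>1$. The inequality $\log t\ge1-1/t$ gives

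$$
\xi^2\log\xi\ge\xi^2\log\bar\xi+\xi^2-\xi\bar\xi .
$$

By the Cauchy–Schwarz inequality, $\sum w\xi^2\ge h\bar\xi^{\,2}=\sum w\xi\bar\xi$. The left side of (7) is thus at least $h\bar\xi^{\,2}\log\bar\xi$, and the claim follows.

We conclude that $s\le he^{u(1+h)}\le h_je^{u(1+h_j)}$. To obtain (3), it remains to check that

$$
\log\bigl(1+h_je^{u(1+h_j)}\bigr)\le\log(1+h_j)+h_j(e^u-1)\qquad(u\ge0).
$$

The two sides agree at $u=0$. Their derivatives in $u$ satisfy

$$
\frac{h_j(1+h_j)}{e^{-u(1+h_j)}+h_j}\le h_je^u,
$$

because $e^{-uh_j}+h_je^u\ge(1-uh_j)+h_j(1+u)=1+h_j$. This proves (3), and with it (2).

*Choice of $u$.* The strong case of (2) with $u=0$ shows that $\Delta\ge0$. For $0<u<2$, a comparison of power series gives $(e^u-1)/u\le1/(1-u/2)$. Hence, for both versions,

$$
E(X-1)\le\inf_{0<u<2}\Bigl(\frac\Delta u+\frac M{1-u/2}\Bigr)=\Bigl(\sqrt M+\sqrt{\Delta/2}\Bigr)^2 .
$$

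This is the stated upper bound. For strong PAS, taking $u=-t<0$ in (2) gives

$$
E(X-1)\ge\frac{(1-e^{-t})M-\Delta}{t}\ge M-\frac{tM}2-\frac\Delta t .
$$

The supremum over $t>0$ is $M-\sqrt{2M\Delta}$. The final assertion was verified in Section 2.1. □

An error term cannot be avoided, even at the price of a constant factor. Let $G$ be the path on $\{0,\dots,m\}$, with $f(x)=x$ and $\nu=\mu$. Choose $\mu$ so that $\mu(m)=1/2$ and $\mu(x-1)=m\mu(x)$ for $1\le x<m$. Then $M_s\le2$, whereas $E(X)\ge m/2$.

The coefficient of the square root term is also best possible. Take two adjacent points with different values, and give the worse one probability $\varepsilon$ under $\mu$ and $q$ under $\nu$. As $q\to\varepsilon$, we have $\Delta=D\sim(q-\varepsilon)^2/(2\varepsilon(1-\varepsilon))$. The ratio of $|E(X)-1-M|$ to $\sqrt{2M\Delta}$ then tends to $1$ for weak PAS and to $\sqrt{1-\varepsilon}$ for strong PAS, and $\varepsilon$ may be arbitrarily small.

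For strong PAS the defect also controls the whole distribution. Let $N_j$ be $1$ if the search visits $S_j$ and $0$ otherwise. Let $Z_2,\dots,Z_K$ be independent Bernoulli variables with means $h_j/(1+h_j)$.

**Theorem 2.** *For strong PAS with $\nu=\mu$, the law of $(N_2,\dots,N_K)$ is at most $e^\Delta$ times the law of $(Z_2,\dots,Z_K)$. In particular, if $t\ge\Lambda>0$, then*

$$
P(X-1\ge t)\le\pi_*\,(e\Lambda/t)^t .
$$

**Proof.** A possible run $x_0,\dots,x_m$, with $x_m\in T$, has probability

$$
\mu(x_0)\prod_{i<m}\frac{\mu(x_{i+1})}{v(x_i)}=\mu(x_m)\prod_{i<m}\frac{\mu(x_i)}{v(x_i)} .
$$

Fix $J\subseteq\{2,\dots,K\}$. A run that visits exactly the sets $S_j$ with $j\in J$ is determined by one point from each of them and one point of $T$. The total probability of such runs is therefore at most

$$
\pi_*\prod_{j\in J}h_j=e^\Delta\prod_{j\in J}\frac{h_j}{1+h_j}\prod_{j\notin J}\frac1{1+h_j}.
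$$

This is the first assertion. For $z\ge1$ it gives $E(z^{X-1})\le\pi_*\prod_j(1+zh_j)\le\pi_*e^{z\Lambda}$. Now apply Markov's inequality with $z=t/\Lambda$. □

When $\Delta=0$ the two laws coincide, and we recover the known distribution for PAS (see [9]). Counting monotone paths is a classical device, which Tovey [7] used for local improvement on randomly ordered instances. Here the instance is arbitrary and the randomness belongs to the algorithm.

## 3. Bounds on performance

### 3.1. General bounds

We first remove the defect at the cost of a factor $e$.

**Corollary 3.** *The expected number of iterations to reach a local optimum is at most*

(i) $1+e\Lambda+D-\log(1/\pi_*)$ *for strong PAS, and*

(ii) $1+eM_w+D-\log(1/\pi_*)$ *for weak PAS.*

**Proof.** Put $u=1$ in (2), and use $M_s\le\Lambda\le M_w$. □

The last two terms have a nonpositive sum when $\nu=\mu$. They cancel for every fixed starting point when $\mu$ is uniform and there is only one local optimum.

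The factor $e$ cannot be replaced by a number below $2$. Take $S=\{0,\dots,r^2\}$ with $f(x)=x$ and uniform $\mu$, join points at distance at most $r$, and start at $r^2$. Then $\Lambda\le M_w\le r+H_r$. Each step lowers $f$ by at most $(r+1)/2$ on average, so $E(X-1)\ge2r^2/(r+1)$ for both versions. Now let $r\to\infty$.

The next bound replaces the hazard rates by a parameter of the graph. The *independence number* $\alpha$ of $G$ is the largest size of a set of pairwise nonadjacent points. Write $\log^+t=\max(\log t,0)$.

**Corollary 4.** *Let $\nu=\mu$, and suppose that $v(x)\ge\delta>0$ for all $x\notin T$. The expected number of strong PAS iterations is at most*

$$
1+e\alpha\Bigl(2+\log^+\frac1{\alpha\delta}\Bigr).
$$

*The same bound holds for weak PAS with $e$ replaced by $e(1+\max_jh_j)$.*

For a complete graph we may take $\alpha=1$ and $\delta=\pi_1$, and these bounds have the form of Corollaries 2 and 3 of [11]. The estimate of $\Lambda$ below is a weighted variant of a lemma of Alon, Cesa-Bianchi, Gentile and Mansour [1], proved by a sampling argument of Caro–Wei type.

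**Proof.** Since $h\le(1+h)\log(1+h)$, we have $M_w\le(1+\max_jh_j)\Lambda$. By Corollary 3 it is enough to show that $\Lambda\le\alpha(2+\log^+(1/(\alpha\delta)))$.

We first break ties. List the points of $S_j$ as $x_1,x_2,\dots$ in nondecreasing order of $v$. Let $P(x_i)$ consist of the strictly better neighbors of $x_i$, together with its neighbors among $x_1,\dots,x_{i-1}$. Put $\tilde v(x)=\mu(P(x))$, which is at least $\delta$.

Let $\sigma_i=\sum_{l\le i}\mu(x_l)/v(x_l)$. The chosen order gives $\tilde v(x_i)\le v(x_i)(1+\sigma_{i-1})$, whence

$$
1+\frac{\mu(x_i)}{\tilde v(x_i)}\ge\frac{1+\sigma_i}{1+\sigma_{i-1}} .
$$

The product over $S_j$ of the right side is $1+h_j$. Frullani's integral now yields

$$
\Lambda\le\sum_{x\notin T}\log\Bigl(1+\frac{\mu(x)}{\tilde v(x)}\Bigr)=\int_0^\infty\frac{g(t)}t\,dt,\qquad g(t)=\sum_{x\notin T}\bigl(1-e^{-t\mu(x)}\bigr)e^{-t\tilde v(x)} .
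$$

Mark each point $x$ independently with probability $1-e^{-t\mu(x)}$. Then $g(t)$ is the expected number of marked points $x\notin T$ for which $P(x)$ contains no marked point. No two such points are adjacent, so $g(t)\le\alpha$. Also $g(t)\le t$. Consequently

$$
\int_0^{1/\delta}\frac{g(t)}t\,dt\le\alpha+\alpha\log^+\frac1{\alpha\delta}.
$$

For $t\ge1/\delta$, concavity gives $1-e^{-t\mu(x)}\le t\delta(1-e^{-\mu(x)/\delta})$. Together with $\tilde v\ge\delta$, this shows that

$$
g(t)\le t\delta\,e^{1-t\delta}g(1/\delta)\le t\delta\,e^{1-t\delta}\alpha .
$$

The rest of the integral is therefore at most $\alpha$. □

### 3.2. Special bounds

Let $S$ be the vertex set of a simple $d$-dimensional polytope, where $d\ge2$, and let $G$ be its graph. Let $f$ be linear and *generic*, meaning that it is not constant on any edge. The global optimum is then the only local optimum. With uniform $\mu$, strong PAS is the Random-Edge rule, and $X-1$ is the number of pivots.

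**Corollary 5.** *On a simple $d$-polytope with $n$ vertices and a generic linear objective, Random-Edge takes at most $en\log d/(d-1)$ expected pivots from any starting vertex.*

**Proof.** Let $c_i$ be the number of vertices with exactly $i$ improving neighbors. The sequence $(c_0,\dots,c_d)$ is the $h$-vector of the polar polytope and satisfies $c_i=c_{d-i}$ [12]. By Stanley's theorem [6], $1=c_0\le c_1\le\dots\le c_{\lfloor d/2\rfloor}$. As in [3], these are the only geometric facts that we need. They show that $(c_i)$ is the indicator of $\{0,\dots,d\}$ plus a nonnegative combination of indicators of intervals $\{l,\dots,d-l\}$ with $l\ge1$.

Put $\lambda(i)=\log(1+1/i)$. Since $\log(1+t)$ is subadditive, $\Lambda\le\sum_{i\ge1}c_i\lambda(i)$. The first indicator accounts for $d+1$ vertices and contributes $\log(d+1)$.

The function $\lambda$ is convex. Its mean over $\{l,\dots,d-l\}$ is therefore at most its mean over $\{1,\dots,d-1\}$, which equals $\log d/(d-1)$. Thus

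$$
\Lambda\le\log(d+1)+(n-d-1)\frac{\log d}{d-1}\le\frac{n\log d}{d-1},
$$

where the last step uses the fact that $\log t/(t-1)$ is decreasing. For a fixed starting vertex, $D=\log n=\log(1/\pi_*)$. Corollary 3(i) completes the proof. □

This is smaller than $13n/\sqrt d$ for every $d\ge2$. To see that the order is correct, we repeatedly cut off the optimal vertex. Vertex cuts were used for lower bounds in dimension three by Kaibel, Mechtel, Sharir and Ziegler [4].

**Proposition 6.** *Let $d\ge2$, $m\ge0$ and $n=d+1+m(d-1)$. There are a simple $d$-polytope with $n$ vertices, a generic linear objective and a starting vertex for which Random-Edge takes at least $(H_d-1)(n-2)/(d-1)$ expected pivots.*

**Proof.** In a complete graph, from a vertex with $r$ better vertices, Random-Edge takes $H_r$ expected pivots by (1). For $m=0$, take a simplex and start at its worst vertex. This gives $H_d$ pivots.

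Given an example, let $x^*$ be its optimum and let $a_1,\dots,a_d$ be the neighbors of $x^*$. Choose distinct positive numbers $t_1,\dots,t_d$. Let $x_i$ be the point of the edge $x^*a_i$ at which $f$ equals $f(x^*)+\varepsilon t_i$. For small $\varepsilon>0$, the hyperplane through $x_1,\dots,x_d$ cuts off only $x^*$.

The new polytope is simple and has $d-1$ more vertices. The vertices $x_i$ are pairwise adjacent, and the only other neighbor of $x_i$ is the worse vertex $a_i$. The search proceeds as before until it would have moved from some $a_i$ to $x^*$. It now moves to $x_i$, and continues within the complete graph on the new vertices.

The order of the $t_i$ is at our disposal. Averaged over all orders, the expected number of additional pivots is

$$
\frac1d\sum_{r=0}^{d-1}H_r=H_d-1,
$$

so some order adds at least this many. After $m$ cuts the expectation is at least $(m+1)(H_d-1)$, and $m+1=(n-2)/(d-1)$. □

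### 3.3. Uniform sampling

When $\mu$ is uniform, we may take $\delta=1/|S|$ in Corollary 4. If the objective values are also distinct, then every $h_j$ is at most $1$. This gives the following bounds.

**Corollary 7.** *If $\mu$ and $\nu$ are uniform, the expected number of iterations to reach a local optimum is at most*

(i) $1+e\alpha\,(2+\log(|S|/\alpha))$ *for strong PAS with any objective function, and*

(ii) $1+2e\alpha\,(2+\log(|S|/\alpha))$ *for weak PAS with distinct objective values.*

Both bounds are of the right order. Take $\alpha$ disjoint cliques $C_1,\dots,C_\alpha$, each of size $m\ge2$. Give the points distinct values, with all of $C_{i-1}$ better than all of $C_i$. Join the best point of $C_i$ to the worst point of $C_{i-1}$. This graph has independence number $\alpha$.

Strong PAS visits on average $H_m$ points of the clique in which it starts, and $1+H_{m-1}\ge H_m$ points of each better clique. Hence $E(X)\ge(\alpha+1)H_m/2$, where $m=|S|/\alpha$. Weak PAS is no faster on this example.

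Finally, consider the lattice $\{1,\dots,k\}^n$, and allow each iteration to change at most $r$ coordinates. An independent set is then a code of minimum distance at least $r+1$. By the Plotkin bound [5],

$$
\alpha\le\frac{r+1}{r+1-(1-1/k)n}
$$

whenever the denominator is positive. If $r\ge(1-1/k+\varepsilon)n$ with $0<\varepsilon\le1/k$, this gives $\alpha\le1/\varepsilon$. With uniform $\mu$ and $\nu$, strong PAS then reaches a local optimum of any objective function within $1+(e/\varepsilon)(2+n\log k)$ expected iterations. The linear dependence on dimension found in [11] thus persists for these neighborhoods.

## 4. Summary

The iteration counts of finite PAS extend to every symmetric neighborhood structure, with local hazard rates in place of global ones and a local optimum as the target. A single nonnegative quantity, the defect, controls the error. It vanishes in the setting of [11], and for strong PAS started from $\mu$ it also controls the full distribution. The resulting bounds have the best possible worst-case order in terms of the independence number under uniform sampling, and in terms of the number of vertices and the dimension for Random-Edge on simple polytopes. We have not determined the best constant in Corollary 3, which lies between $2$ and $e$.

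## References

[1] N. Alon, N. Cesa-Bianchi, C. Gentile and Y. Mansour, "From bandits to experts: a tale of domination and independence," *Advances in Neural Information Processing Systems* 26 (2013).

[2] D.W. Bulger and G.R. Wood, "Hesitant adaptive search for global optimisation," *Mathematical Programming* 81 (1998) 89–102.

[3] B. Gärtner and V. Kaibel, "Two new bounds for the Random-Edge simplex algorithm," *SIAM Journal on Discrete Mathematics* 21 (2007) 178–190.

[4] V. Kaibel, R. Mechtel, M. Sharir and G.M. Ziegler, "The simplex algorithm in dimension three," *SIAM Journal on Computing* 34 (2005) 475–497.

[5] J.H. van Lint, *Introduction to Coding Theory*, 3rd ed. (Springer, Berlin, 1999).

[6] R.P. Stanley, "The number of faces of a simplicial convex polytope," *Advances in Mathematics* 35 (1980) 236–238.

[7] C.A. Tovey, "Low order polynomial bounds on the expected performance of local improvement algorithms," *Mathematical Programming* 35 (1986) 193–224.

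[8] G.R. Wood, D.W. Bulger, W.P. Baritompa and D.L.J. Alexander, "Backtracking adaptive search: distribution of number of iterations to convergence," *Journal of Optimization Theory and Applications* 128 (2006) 547–562.

[9] G.R. Wood, Z.B. Zabinsky and B.P. Kristinsdottir, "Hesitant adaptive search: the distribution of the number of iterations to convergence," *Mathematical Programming* 89 (2001) 479–486.

[10] Z.B. Zabinsky and R.L. Smith, "Pure adaptive search in global optimization," *Mathematical Programming* 53 (1992) 323–338.

[11] Z.B. Zabinsky, G.R. Wood, M.A. Steel and W.P. Baritompa, "Pure adaptive search for finite global optimization," *Mathematical Programming* 69 (1995) 443–448.

[12] G.M. Ziegler, *Lectures on Polytopes* (Springer, New York, 1995).
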